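# Functional Acceleration without Lookahead: a Logarithmic Speedup for Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chelu and Precup showed that one step of lookahead improves the convergence rate of Policy Mirror Descent (PMD) from $\gamma$ to $\gamma^2$ per iteration. We show that an unbounded exponent can be reached with no lookahead. Let $H=1/(1-\gamma)$ and let $A$ be the number of actions. We give a deterministic method that performs one exact policy evaluation per iteration, with a state-dependent penalty on the reward. For large $H$ it converges at rate $\gamma^{\nu}$, where $\nu=(\ln H-11\ln\ln H)/\ln A$. Each state is updated from its own past action values, and the bound does not depend on the number of states. For fixed $A$ and $\gamma\to1$, this beats the known rate of lookahead of every fixed depth. The exponent is optimal, including its leading constant, in a class of methods that contains PMD with momentum or lookahead.

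## 1 Introduction

PMD alternates between evaluating a policy and improving it by a proximal step at every state. With exact evaluations and large enough steps, its error contracts by the discount factor $\gamma$ per iteration, whatever the size of the state space (Johnson et al., 2023). Policy Iteration (PI) has the same guarantee.

**Motivation.** Chelu and Precup (2024) asked whether acceleration in policy space can reduce the number of iterations. Their main result, Theorem 4.1, gives the rate $\gamma^2$ for PMD(+loo), which applies an extra Bellman backup to each evaluated Q-function. The backup needs a model, and it saves a factor of two. They also propose a momentum update, PMD(+mom), which reuses old evaluations instead, but they prove no rate for it. This leaves open whether past evaluations can replace lookahead, and how much they can gain.

**In this work,** we show that past evaluations are worth about $\log_A H$ steps of lookahead. Our method, PMD(+vol), weights each action by the volume of a set of increasing paths lying below its past values.

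| Method | Oracle calls per iteration | Rate |
|---|---|---|
| PI, PMD (Johnson et al., 2023) | one evaluation | $\gamma$ |
| PMD(+loo) (Chelu and Precup, 2024) | one evaluation, one backup | $\gamma^2$ |
| Depth $\ell$ (Protopapas and Barakat, 2024) | one evaluation, $\ell-1$ backups | $\gamma^\ell$ |
| **PMD(+vol)** | one penalized evaluation | $\gamma^{(1-o(1))\log_AH}$ |

**Contributions.**

- We prove the rate in the last row, which lowers the number of evaluations by a factor of order $\ln H/\ln A$ (Theorem 4.3).
- We transfer this rate to PMD with any mirror map, under the adaptive step-size condition of Chelu and Precup (Corollary 4.4).
- We show that methods which treat tied actions equally cannot have exponent above $\log_AH+\ell+1$, even with lookahead of depth $\ell$ (Proposition 5.1).

**Outline.** Sections 2 and 3 review earlier work and fix the setting. Section 4 gives the method and its rate, and Section 5 gives the lower bound. All proofs are in Appendix B.

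## 2 Related Work

**Rates for PMD.** Xiao (2022) proved linear convergence with increasing step sizes. Johnson et al. (2023) obtained the dimension-free rate $\gamma$ and showed that plain PMD cannot improve it from an adversarial initial policy. Nanda and Chen (2026) obtain $O(H\ln(H/\epsilon))$ iterations with prescribed steps. Lookahead of depth $\ell$ gives $\gamma^\ell$ for PI (Efroni et al., 2018) and for PMD (Protopapas and Barakat, 2024). To our knowledge, these are the best published dimension-free rates per evaluation. Bounds that grow with the number of states, such as those of Ye (2005) and Graur et al. (2026), address a different regime.

**Borrowed tools.** Penalized evaluation is standard in regularized policy optimization (Geist et al., 2019). Running an experts algorithm at every state goes back to Even-Dar et al. (2009). Matching a learner's potential to the average potential of the experts is the idea of Vovk's (1990) aggregating algorithm, and extrapolating from the last observation follows Rakhlin and Sridharan (2013). For constant step sizes, our volumes are those of the polytope of Stanley and Pitman (2002), which also describe order statistics (Denuit et al., 2003). Our restarts use action elimination (MacQueen, 1967). We have not seen these volumes used for policy optimization, nor the monotonicity property in Lemma 4.1.

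**Limitations & Future Work.** The improvement is asymptotic. Our unoptimized constants require $\ln H\ge100$, so we report no experiments. In that range $\nu>2$ whenever $A\le H^{1/5}$; for short horizons or very many actions we do not improve on $\gamma^2$. We count exact evaluations, not running time, and the method stores a long history at each state. We do not analyze inexact critics, and we prove no upper bound for PMD(+mom) itself.

## 3 Background & Preliminaries

**MDPs.** Consider a finite MDP $(\mathcal S,\mathcal A,r,P,\gamma)$ with rewards in $[0,R_{\max}]$. Write $A=|\mathcal A|$, $H=1/(1-\gamma)$ and $L=\ln H$. A policy $\pi$ has value $V_\pi$ and transition matrix $P_\pi$. The optimal values are $V^*$ and $Q^*$, and $\mathcal T$ is the Bellman optimality operator. For a vector $q$ of action values, $\operatorname{greedy}(q)$ is the uniform distribution on its maximizers.

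**Penalized evaluation.** Given a policy $\pi$ and a penalty $c:\mathcal S\to[0,\infty)$, an evaluation returns the solution of

$$Q=r+\gamma PV,\qquad V(s)=\langle Q(s),\pi(s)\rangle-c(s). \tag{1}$$

This is the usual evaluation of $\pi$ with reward $r(s,a)-c(s)$. It solves the same linear system with a different right-hand side. Since $c\ge0$, we have $V\le V_\pi\le V^*$. Our method has no other access to the MDP.

**PMD.** Given a critic $Q$, a Bregman divergence $D_h$ and a step size $\alpha>0$, a PMD step from the policy $\mu$ is

$$\mu'(s)=\operatorname*{argmin}_{p\in\Delta(\mathcal A)}\;-\langle Q(s),p\rangle+\alpha^{-1}D_h(p,\mu(s)). \tag{2}$$

PMD(+loo) uses the critic $r+\gamma P\mathcal TV_\mu$.

## 4 Functional Acceleration without Lookahead

The following intuition motivates the construction; the proofs do not use it. Under a uniform policy, a rise in value passes through $k$ unimproved states with attenuation about $A^{-k}$. An increment of relative size $1/H$ can therefore reveal a large improvement $\log_AH$ steps away. To use this signal, momentum must respond to ratios of increments, including very small ones.

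**Extrapolation by volumes.** Fix step sizes $0<\eta_1\le\eta_2\le\cdots$. For a real sequence $x$, put $W_0(x)=1$ and

$$W_t(x)=\int_{\substack{z_1\le\dots\le z_t\\ z_j\le x_j\ \forall j\le t}}\ \prod_{j=1}^t\eta_je^{\eta_jz_j}\,dz .$$

Given finitely many sequences $x^a$, define their **merge** $w$ by

$$W_t(w)=\operatorname{avg}_aW_t(x^a)\qquad\text{for all }t\ge1, \tag{3}$$

where $\operatorname{avg}$ is the uniform average. As a function of $x_t$, the volume $W_t$ increases continuously and strictly from $0$ to $\infty$. So (3) determines $w_t$ from the entries with index at most $t$.

**Lemma 4.1 (Merging preserves monotonicity).** *If every $x^a$ is nondecreasing, then so is $w$. Moreover,*

$$e^{\eta_tw_t}=\sum_ap_t(a)e^{\eta_tx^a_t}-\beta_t,\qquad p_t(a)=\frac{W_{t-1}(x^a)}{\sum_bW_{t-1}(x^b)}, \tag{4}$$

*where $\beta_t\ge0$ depends only on the entries with index less than $t$.*

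(Proof in Appendix B.1.)

**The update.** Each state keeps a *record* $x^a$ of the past values of each action. The merge of these records is the value that the state aims to reach. An evaluation is affine in the new action values, while the merge is not, so the algorithm linearizes it.

From now on assume $L\ge100$ and $2\le A\le H$, and set

$$K=L-10\ln L,\qquad \tau=\frac{H\ln A}{K},\qquad \bar n=\lceil\tau L^2\rceil .$$

> **Algorithm 1: PMD(+vol).** The input is a bound $E>0$ on $\|V^*-V_{\rm unif}\|_\infty$, where $V_{\rm unif}$ is the value of the uniform policy. One may take $E=HR_{\max}$. Set $\mathcal A_s=\mathcal A$ for all $s$, and repeat the following *stage*. At state $s$, all sums, maxima and merges range over $\mathcal A_s$.
>
> 1. Set $\eta_t=e^{t/\tau}/E$ for $t\ge0$ and clear the records. Evaluate the policy $\pi_0$ that is uniform on each $\mathcal A_s$, with no penalty, to get $Q_0,V_0$.
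> 2. For $t=1,\dots,\bar n$:
>
>    **(a)** At each $s$, let $q=Q_{t-1}(s)$ and $f=\max_aq(a)$. Take $p_t,\beta_t$ from (4), and set
>    $$\omega(a)=p_t(a)e^{\eta_t(q(a)-f)},\qquad |\omega|=\sum_a\omega(a),\qquad u=f-\frac{1-|\omega|+\beta_te^{-\eta_tf}}{\eta_t},$$
>    $$\pi_t(s)=\omega+(1-|\omega|)\operatorname{greedy}(q),\qquad c_t(s)=\langle q,\pi_t(s)\rangle-u .$$
>
>    **(b)** Evaluate $(\pi_t,c_t)$ to get $Q_t,V_t$.
>
>    **(c)** At each $s$, let $q'=Q_t(s)$ and extend the records by
>    $$e^{\eta_tx_t^a}=(1-\zeta)\,e^{\eta_tq(a)}\bigl(1+\eta_t(q'(a)-q(a))\bigr)+\zeta\, e^{\eta_tq'(a)} .$$
>    Here $\zeta$ is the largest number in $[0,1]$ for which the merge satisfies $w_t\le V_t(s)$.
> 3. Let $\delta=LEe^{-\bar n/\tau}$. Remove from $\mathcal A_s$ each $a$ with $Q_{\bar n}(s,a)<\max_bQ_{\bar n}(s,b)-\delta$. Replace $E$ by $2H\delta$.

Step (a) is an entropic mirror step from $p_t$, with the missing mass assigned to the greedy actions. By (4), finding $\zeta$ is a scalar linear problem. The volumes take $O(t)$ real operations per state–action pair (Appendix B.1).

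**Lemma 4.2 (Monotone improvement).** *Algorithm 1 is well defined. Within each stage, for $1\le t\le\bar n$, we have $c_t\ge0$ and $V_{t-1}\le V_t\le V_{\pi_t}$. At each state, $w_t\le V_t(s)$ and*

$$Q_{t-1}(s,a)+\eta_t^{-1}\ln\bigl(1+\eta_t(Q_t-Q_{t-1})(s,a)\bigr)\ \le\ x_t^a\ \le\ Q_t(s,a). \tag{5}$$

(Proof in Appendix B.2.)

Number all evaluations consecutively across stages by $i=0,1,\dots$. Write $\pi^{(i)}$ for the $i$-th evaluated policy and $Q^{(i)},V^{(i)}$ for the result.

**Theorem 4.3 (Functional acceleration with PMD(+vol)).** *Let $\ln H\ge100$ and $2\le A\le H$, and let $E$ be the input bound. For every $i\ge0$,*

$$\|V^*-V_{\pi^{(i)}}\|_\infty\le\|V^*-V^{(i)}\|_\infty\le E\,(\ln H)\,\gamma^{\nu i},\qquad \nu=\frac{\ln H-11\ln\ln H}{\ln A}.$$

*In particular, $\pi^{(i)}$ is $\epsilon$-optimal as soon as*

$$i\ \ge\ \frac{H\ln A}{\ln H-11\ln\ln H}\,\ln\frac{E\ln H}{\epsilon}.$$

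(Proof in Appendices B.3 and B.4.)

The proof measures a state's whole sequence of errors by one convex potential. Choosing among actions costs at most $\ln A+1/L$ in this potential, while a transition contracts it by $\gamma$. The potential is therefore at most about $H\ln A$.

The computed Q-functions can replace the lookahead critic of PMD(+loo), with no further evaluations.

**Corollary 4.4 (Any mirror map).** *Under the assumptions of Theorem 4.3, obtain $\mu_{i+1}$ from $\mu_i$ by (2) with critic $Q^{(i)}$. Suppose the step sizes satisfy $\alpha_i^{-1}D_h(\operatorname{greedy}(Q^{(i)}(s)),\mu_i(s))\le\epsilon_i$ for all $s$. Then*

$$\|V^*-V_{\mu_{i+1}}\|_\infty\le E(\ln H)\gamma^{\nu i}+H\epsilon_i .$$

(Proof in Appendix B.5.)

## 5 How Much Acceleration is Possible?

A *method of depth $\ell\ge1$* chooses a policy $\pi^{(i)}$ and a penalty at each iteration $i\ge0$. Let $V^{(i)}$ be the resulting solution of (1). Each state $s$ then receives the vectors $(r+\gamma P\mathcal T^jV^{(i)})(s)$ for $0\le j<\ell$. Call the method **unbiased** if it has two properties:

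1. It plays uniformly at any state whose received vectors have all been constant across actions.
2. It gives equal penalties to states that have received the same vectors.

Algorithm 1 is unbiased with $\ell=1$. From the uniform initial policy, so are PMD and PMD(+mom), for any mirror map and step sizes. PMD(+loo) is unbiased with $\ell=2$.

**Proposition 5.1 (Limit of acceleration).** *For all $\gamma\in(0,1)$, $A\ge2$, $\ell\ge1$ and $n\ge0$, there is an MDP with $A$ actions and rewards in $[0,1]$ on which every unbiased method of depth $\ell$ satisfies*

$$\|V^*-V_{\pi^{(i)}}\|_\infty\ge H\gamma^{(\lceil\log_AH\rceil+\ell)(i+1)}\qquad(0\le i\le n).$$

(Proof in Appendix B.6.)

For fixed $A$ and $\ell$, the best dimension-free exponent in this class is thus $(1+o(1))\log_AH$ as $\gamma\to1$. We make no claim about methods outside the class.

## 6 Closing

Past evaluations can supply more acceleration than the known guarantee for lookahead of any fixed depth. Among unbiased methods, the gain is asymptotically $\log_AH$. It remains open whether a short-memory update achieves the same gain, and whether the gain survives noisy evaluations.

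# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $H,\ L,\ K$ | $1/(1-\gamma)$, $\ \ln H$, $\ L-10\ln L$ |
| $i,\ t$ | evaluation index overall, and within a stage |
| $\tau,\ \bar n$ | time scale of the step sizes, and last index of a stage |
| $\eta_t,\ \Lambda_t$ | step size, and $\eta_1+\dots+\eta_t$ (with $\Lambda_0=0$) |
| $x^a,\ w$ | records at a state, and their merge |

## B Proofs and derivations

### B.1 Proof of Lemma 4.1

For a sequence $x$, put $M_0^x=1$ on $\mathbb R$ and

$$F^x_t(y)=\int_{-\infty}^yM^x_{t-1}(z)\,\eta_te^{\eta_tz}dz,\qquad M_t^x(y)=F_t^x(\min\{y,x_t\}).$$

Then $M_t^x$ is nondecreasing and equals $W_t(x)$ on $[x_t,\infty)$. All these functions are set to $0$ at $-\infty$. We write a superscript $a$ for $x^a$.

**Step 1: domination.** For all $t$ and $y$,

$$M_t^w(y)\ge\operatorname{avg}_aM_t^a(y). \tag{6}$$

This holds for $t=0$. For $y\le w_t$, induction gives $M_t^w(y)=F_t^w(y)\ge\operatorname{avg}F_t^a(y)\ge\operatorname{avg}M_t^a(y)$. For $y\ge w_t$, the left side equals $\operatorname{avg}W_t(x^a)$ by (3), which is at least the right side.

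**Step 2: comparison at different points.** We prove the following for $t\ge1$ by induction.

> $(C_t)$ If $y\le w_t$, $y_a\in[-\infty,\infty)$ and $M_t^w(y)\le\operatorname{avg}M_t^a(y_a)$, then $F_{t+1}^w(y)\le\operatorname{avg}F_{t+1}^a(y_a)$.

We may assume $y_a\le x_t^a$, because lowering $y_a$ to $x_t^a$ preserves the hypothesis and strengthens the conclusion. For $\theta\ge0$ put

$$y(\theta)=\eta_t^{-1}\ln\max\{e^{\eta_ty}-\theta,0\},$$

and define $y_a(\theta)$ likewise. Let

$$\psi(\theta)=\operatorname{avg}F_t^a(y_a(\theta))-F_t^w(y(\theta)).$$

The function $\psi$ is Lipschitz, and $\psi(0)\ge0$. For almost every $\theta<e^{\eta_ty}$,

$$\psi'(\theta)=M^w_{t-1}(y(\theta))-\operatorname{avg}M_{t-1}^a(y_a(\theta)).$$

Suppose this expression is negative. Then $t\ge2$, and (3) forces $y(\theta)<w_{t-1}$. So $(C_{t-1})$ applies and gives $\psi(\theta)\ge0$.

Thus $\psi'\ge0$ almost everywhere on the set where $\psi<0$. Hence $\psi\ge0$ on $[0,e^{\eta_ty}]$. For larger $\theta$ the subtracted term vanishes, so $\psi\ge0$ there too.

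Integrating $\psi$ over $\theta\ge0$ gives $\int\chi(z)e^{\eta_tz}dz\ge0$, where

$$\chi(z)=\operatorname{avg}\bigl[M_t^a(z)\mathbf 1\{z\le y_a\}\bigr]-M_t^w(z)\mathbf 1\{z\le y\}.$$

By (6), $\chi\le0$ on $(-\infty,y]$, and clearly $\chi\ge0$ on $(y,\infty)$. Since $\eta_{t+1}\ge\eta_t$,

$$\int\chi(z)e^{\eta_{t+1}z}dz\ge e^{(\eta_{t+1}-\eta_t)y}\int\chi(z)e^{\eta_tz}dz\ge0 .$$

This is the conclusion of $(C_t)$.

**Step 3: the two claims.** Apply $(C_t)$ with $y=w_t$ and $y_a=x_t^a$. As the $x^a$ are nondecreasing,

$$F^w_{t+1}(w_t)\le\operatorname{avg}F^a_{t+1}(x_t^a)\le\operatorname{avg}F^a_{t+1}(x^a_{t+1})=F_{t+1}^w(w_{t+1}).$$

The function $F^w_{t+1}$ is strictly increasing, so $w_t\le w_{t+1}$.

For any nondecreasing $x$,

$$W_t(x)=W_{t-1}(x)e^{\eta_tx_t}-\int_{\mathbb R}\bigl(W_{t-1}(x)-M^x_{t-1}(z)\bigr)\eta_te^{\eta_tz}dz ,$$

because the integrand vanishes above $x_{t-1}$ (and everywhere if $t=1$). Substituting into (3) gives (4), with

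$$\beta_t=\frac1{W_{t-1}(w)}\int_{\mathbb R}\bigl(M^w_{t-1}-\operatorname{avg}M^a_{t-1}\bigr)(z)\,\eta_te^{\eta_tz}dz .$$

This is nonnegative by (6), and it involves only entries before $t$. ∎

**Computing the volumes.** For nondecreasing $x$,

$$W_t(x)=\sum_{j=1}^t(-1)^{t-j}W_{j-1}(x)\,e^{(\Lambda_t-\Lambda_{j-1})x_j}\prod_{k=j}^t\frac{\eta_k}{\Lambda_t-\Lambda_{k-1}} .$$

To see this, let $J_j$ be the weighted volume of the paths that satisfy the constraints of $W_j$ and then have $z_j>\dots>z_t$. Put $J_0=0$. The $j$-th term, without its sign, is $J_j+J_{j-1}$, so the sum telescopes to $J_t=W_t$. The formula is affine in $e^{\eta_tx_t}$, so it also yields $w_t$ and $\beta_t$.

### B.2 Proof of Lemma 4.2

For $w\le f$ define

$$\sigma_t(f,w)=f-\frac{1-e^{\eta_t(w-f)}}{\eta_t}=f-\int_0^{f-w}e^{-\eta_ty}dy .$$

This is at least $w$, and it is nondecreasing in $f$, $w$ and $t$. We use induction on $t$, simultaneously at all states, and add the claim

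$$V_t(s)\le\sigma_t\bigl(\max_aQ_t(s,a),\,w_t\bigr)\qquad(t\ge1). \tag{7}$$

Use the notation of the algorithm, and abbreviate $\eta=\eta_t$.

**The penalty is nonnegative.** With $y_a=\eta(f-q(a))\ge0$,

$$\eta\,c_t(s)=\sum_ap_t(a)\bigl(1-(1+y_a)e^{-y_a}\bigr)+\beta_te^{-\eta f}\ge0 .$$

Hence $V_t\le V_{\pi_t}$.

**The values increase.** Let $\bar w$ be the $t$-th entry of the merge when each record is extended by $q(a)$. The extended records are nondecreasing by (5) at earlier steps. By (4), $\bar w\le f$ and $u=\sigma_t(f,\bar w)$.

If $t\ge2$, Lemma 4.1 gives $\bar w\ge w_{t-1}$, so (7) gives $u\ge V_{t-1}(s)$. If $t=1$, Jensen's inequality gives

$$u\ge\bar w=\eta^{-1}\ln\operatorname{avg}_ae^{\eta q(a)}\ge\operatorname{avg}_aq(a)=V_0(s).$$

By (1) and the definition of $c_t$,

$$V_t(s)=u+\langle q'-q,\pi_t(s)\rangle . \tag{8}$$

As $Q_t-Q_{t-1}=\gamma P(V_t-V_{t-1})$, this implies $(I-\gamma P_{\pi_t})(V_t-V_{t-1})\ge0$. Therefore $V_t\ge V_{t-1}$ and $q'\ge q$.

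Since $1+y\le e^y$, every $\zeta\in[0,1]$ now gives records satisfying (5). They are nondecreasing, and $w_t\le f':=\max_aq'(a)$ by (4).

**A feasible $\zeta$ exists.** At $\zeta=0$, equations (4) and (8) and the inequality $\omega\le\pi_t(s)$ give

$$e^{\eta(w_t-f)}=1+\eta(u-f)+\eta\langle q'-q,\omega\rangle\le1+\eta(V_t(s)-f)\le e^{\eta(V_t(s)-f)} .$$

So $w_t\le V_t(s)$.

**The largest feasible $\zeta$ satisfies (7).** If $\zeta<1$, continuity gives $w_t=V_t(s)$, and (7) follows from $\sigma_t(f',w_t)\ge w_t$.

Suppose $\zeta=1$. The function

$$\phi(f,q)=f-\eta^{-1}+\eta^{-1}\sum_ap_t(a)e^{\eta(q(a)-f)}$$

is jointly convex, and its gradient at the current point is $(1-|\omega|,\omega)$. Also $f'-f\ge\langle q'-q,\operatorname{greedy}(q)\rangle\ge0$. Hence

$$\begin{aligned}\sigma_t(f',w_t)&=\phi(f',q')-\eta^{-1}\beta_te^{-\eta f'}\\&\ge\phi(f,q)+\langle q'-q,\pi_t(s)\rangle-\eta^{-1}\beta_te^{-\eta f}=V_t(s).\qquad∎\end{aligned}$$

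### B.3 A convex potential for error sequences

Fix a stage and an index $1\le n\le\bar n$. Put $m=\lfloor\tau/L\rfloor$ and $N=n+m$. The assumptions $L\ge100$ and $2\le A\le H$ imply

$$\frac L2\le K\le L-5,\qquad\frac{2H}{3L}\le\tau\le2H,\qquad m\ge\frac H{3L^2},\qquad N\le2\tau L^2\le H^2. \tag{9}$$

Let $d$ be a random vector with density proportional to $\exp(-\sum_j\eta_jd_j)$ on the cone

$$\mathcal C=\{d_1\ge\dots\ge d_N\ge0\}.$$

Set $d_{N+1}=0$ and $\xi_j=\Lambda_j(d_j-d_{j+1})$. Then

$$Y:=\sum_j\eta_jd_j=\sum_j\xi_j,$$

so the $\xi_j$ are independent standard exponentials, as in the representation of Rényi (1953). For $g\in\mathbb R^n$ define

$$\Phi(g)=-\ln\mathbb P(d_t\ge g_t\text{ for all }t\le n).$$

Write $\mathbb P_g$ and $\mathbb E_g$ for probability and expectation conditioned on this event.

The function $\Phi$ is finite and coordinatewise nondecreasing, and $\Phi(0)=0$. It is also convex. Indeed, the density of $d$ times the indicator of the event is jointly log-concave in $(d,g)$, and marginals of log-concave functions are log-concave (Prékopa, 1973).

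**Lemma B.1 (Cost of choosing an action).** *Fix $s$ and let $v^*=V^*(s)$. For every $a\in\mathcal A_s$,*

$$\Phi\bigl((v^*-V_t(s))_{t\le n}\bigr)\le\Phi\bigl((v^*-x_t^a)_{t\le n}\bigr)+\ln A .$$

*Proof.* By Lemma 4.2, all records are at most $v^*$. Continue them with the constant $v^*$ at indices $n+1,\dots,N$. They remain nondecreasing. Their merge satisfies $w_t\le V_t(s)$ for $t\le n$, and $w_t\le v^*$ afterwards by (4). Since $W_N$ is monotone, (3) gives

$$W_N(V_1(s),\dots,V_n(s),v^*,\dots,v^*)\ge W_N(w)\ge A^{-1}W_N(x^a).$$

For any sequence $x$ equal to $v^*$ after index $n$, the substitution $d_j=v^*-z_j$ gives

$$W_N(x)=W_N(v^*,\dots,v^*)\exp\bigl(-\Phi((v^*-x_t)_{t\le n})\bigr).$$

Take logarithms. ∎

The next two lemmas show that recording linearized increments costs almost nothing. Both concern a sequence with

$$g_0\ge g_1\ge\dots\ge g_n\ge0,\qquad\eta_tg_{t-1}\le K+5\quad(1\le t\le n). \tag{10}$$

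Write $g=(g_1,\dots,g_n)$ and $g^-=(g_0,\dots,g_{n-1})$.

**Lemma B.2 (Cost of a delay).** *Under (10), $\Phi(g^-)\le\Phi(g)+9L^3$.*

*Proof.* Let $I(g)$ be the integral of $\prod_j\eta_je^{-\eta_jd_j}$ over $\mathcal C\cap\{d_t\ge g_t,\ t\le n\}$. Then $e^{-\Phi(g)}=I(g)/I(0)$.

In $I(g^-)$, rename the variables $d_0,\dots,d_{N-1}$. Integrating out $d_0$ gives the factor

$$e^{-\eta_1\max\{g_0,d_1\}}\ge e^{-L-\eta_1d_1}.$$

Next insert the factor $\int_0^{d_{N-1}}\eta_{N+1}e^{-\eta_{N+1}d_N}\,\mathrm dd_N\le1$, and impose the constraint $d_n\ge g_n$. Both operations decrease the integral. Since $\eta_{j+1}=e^{1/\tau}\eta_j$,

$$I(g^-)\ge e^{-L}\,I(g)\,\mathbb E_g\exp\bigl(-\eta_1d_1-(e^{1/\tau}-1)Y\bigr).$$

Jensen's inequality and $e^{1/\tau}-1\le2/\tau$ give

$$\Phi(g^-)\le\Phi(g)+L+\mathbb E_g[\eta_1d_1]+\frac2\tau\,\mathbb E_gY . \tag{11}$$

For the first expectation, condition on the number $k$ of coordinates exceeding $g_1$, and on the remaining coordinates. Then $(d_j-g_1)_{j\le k}$ has the unconditioned law of $d$, with $N$ replaced by $k$. Therefore

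$$\mathbb E_g[\eta_1d_1]\le\eta_1g_1+\sum_{j\le N}\frac{\eta_1}{\Lambda_j}\le L+1+\ln N\le3L+1 .$$

For the second, translation by $(g_1,\dots,g_n,0,\dots,0)$ maps $\mathcal C$ into the conditioning event. This shows $\Phi(g)\le\sum_t\eta_tg_t\le nL$. Consequently,

$$e^{\mathbb E_gY/2}\le\mathbb E_ge^{Y/2}\le e^{\Phi(g)}\,\mathbb Ee^{Y/2}\le e^{nL}2^N ,$$

so $\mathbb E_gY\le2N(L+1)$. By (9), the additive terms in (11) total at most $4L+1+8L^2(L+1)\le9L^3$. ∎

**Lemma B.3 (Cost of linearization).** *Under (10), define*

$$\tilde g_t=g_{t-1}-\eta_t^{-1}\ln\bigl(1+\eta_t(g_{t-1}-g_t)\bigr).$$

*Then $\Phi(\tilde g)\le\Phi(g)+1/L$.*

*Proof.* Put $\kappa=L^{-5}$ and

$$\hat g=(1-\kappa)g+\kappa g^-,\qquad b_t=g_{t-1}-\eta_t^{-1}\ln(1+2\kappa).$$

Convexity and Lemma B.2 give $\Phi(\hat g)\le\Phi(g)+9/L^2$. For $0\le y\le2\kappa$ we have $\ln(1+y)\ge(1-\kappa)y$. Splitting according to whether $\eta_t(g_{t-1}-g_t)\le2\kappa$ yields

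$$\tilde g_t\le\max\{\hat g_t,b_t\}. \tag{12}$$

We show that $d_t<b_t$ is unlikely under $\mathbb P_{\hat g}$. Fix $t\le n$, and put $\bar\eta=\eta_{t+m}$ and $y_j=e^{-\bar\eta d_j}$, with $y_0=0$. Condition on all coordinates except $d_t,\dots,d_{t+m-1}$.

The remaining $m$ variables range over

$$y_{t-1}\le y_t\le\dots\le y_{t+m-1}\le y_{t+m},\qquad\text{where }y_{t+m}\le1.$$

Their density is proportional to $\prod_jy_j^{\eta_j/\bar\eta-1}$, times indicators of the upper bounds $y_j\le e^{-\bar\eta\hat g_j}$ for $j\le n$. It is nonincreasing in each variable.

For $0<\rho<y_{t+m}-y_{t-1}$, apply to each variable the increasing affine map from $[y_{t-1}+\rho,\,y_{t+m}]$ onto $[y_{t-1},\,y_{t+m}]$. This preserves the order and lowers every variable, so it does not decrease the density. Its Jacobian is at least $(1-\rho)^{-m}$. Hence

$$\mathbb P_{\hat g}(y_t>y_{t-1}+\rho)\le e^{-m\rho}. \tag{13}$$

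For larger $\rho$ the conditional probability is zero, so (13) holds for every $\rho>0$.

Under $\mathbb P_{\hat g}$ we have $y_{t-1}\le e^{-\bar\eta g_{t-1}}$, since $\hat g\ge g$ and $y_0=0$. Also $\bar\eta g_{t-1}\le(K+5)e^{1/L}\le K+7$. Thus $d_t<b_t$ implies

$$y_t>(1+2\kappa)e^{-\bar\eta g_{t-1}}\ge y_{t-1}+\rho,\qquad\rho:=2\kappa e^{-K-7}.$$

Since $e^{-K}=L^{10}/H$, the bounds (9) give $m\rho\ge2L^3/(3e^7)\ge3L$. By (13) and a union bound, the probability that $d_t<b_t$ for some $t\le n$ is at most $ne^{-3L}\le1/H$. With (12),

$$\Phi(\tilde g)\le\Phi(\hat g)-\ln(1-1/H)\le\Phi(g)+\frac9{L^2}+\frac2H\le\Phi(g)+\frac1L .\qquad∎$$

### B.4 Proof of Theorem 4.3

**One stage.** Suppose that each $\mathcal A_s$ contains an optimal action and that $\|V^*-V_0\|_\infty\le E$, where $E$ is the current bound. Put $G_t=V^*-V_t$. By Lemma 4.2, these vectors are nonnegative and nonincreasing in $t$. We prove by induction that

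$$\eta_n\|G_n\|_\infty\le K+4\qquad(0\le n\le\bar n). \tag{14}$$

The case $n=0$ holds because $\eta_0=1/E$. Assume (14) for all indices below $n$. Then

$$\eta_t\|G_{t-1}\|_\infty\le(K+4)e^{1/\tau}\le K+5\qquad(1\le t\le n).$$

Use the potential $\Phi$ associated with $n$, and write $G(s)=(G_1(s),\dots,G_n(s))$. Fix a state $s$ and an optimal action $a\in\mathcal A_s$. The sequence

$$g_t=V^*(s)-Q_t(s,a)=\gamma\sum_{s'}P(s'|s,a)G_t(s')$$

satisfies (10). By (5), $V^*(s)-x_t^a\le\tilde g_t$. Lemmas B.1 and B.3, followed by convexity and $\Phi(0)=0$, give

$$\Phi(G(s))\le\Phi(g)+\ln A+\frac1L\le\gamma\max_{s'}\Phi(G(s'))+\ln A+\frac1L .$$

Maximizing over $s$ and using (9),

$$\max_s\Phi(G(s))\le H\ln A+\frac HL\le\tau\Bigl(K+\frac32\Bigr). \tag{15}$$

We now convert this into a bound on the last error. We have $\Lambda_nd_n\le\xi_n+\dots+\xi_N$ and $\mathbb Ee^{(1-1/L)\xi_j}=L$. Markov's inequality gives

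$$e^{-\Phi(G(s))}\le\mathbb P(d_n\ge G_n(s))\le L^{m+1}\exp\bigl(-(1-1/L)\Lambda_nG_n(s)\bigr).$$

Since $(m+1)\ln L\le\tau/2$, inequality (15) implies

$$\Lambda_nG_n(s)\le\frac{\tau(K+2)}{1-1/L}\le\tau(K+3).$$

Finally, $\Lambda_n\ge E^{-1}\int_0^ne^{y/\tau}dy=\tau(\eta_n-\eta_0)$, and $\eta_0G_n(s)\le1$. This proves (14). In particular,

$$\|V^*-V_t\|_\infty\le LEe^{-t/\tau}\qquad(0\le t\le\bar n). \tag{16}$$

**Restarting.** By (16), $0\le Q^*-Q_{\bar n}\le\delta$. An optimal action $a^*\in\mathcal A_s$ therefore satisfies

$$Q_{\bar n}(s,a^*)\ge V^*(s)-\delta\ge\max_bQ_{\bar n}(s,b)-\delta,$$

so it is retained. Every retained action $a$ satisfies

$$Q^*(s,a)\ge Q_{\bar n}(s,a)\ge Q_{\bar n}(s,a^*)-\delta\ge V^*(s)-2\delta.$$

Any policy supported on retained actions thus has error at most $2H\delta$. So the next stage satisfies the same two assumptions.

A stage uses $\bar n+1$ evaluations. It multiplies the bound $E$ by

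$$2HL\,e^{-\bar n/\tau}\le\exp\Bigl(-\Bigl(1-\frac2L\Bigr)\frac{\bar n+1}\tau\Bigr),$$

because $\ln(2HL)+1/\tau\le2L\le2\bar n/(L\tau)$. Combining this with (16), and letting $E$ denote the input bound again,

$$\|V^*-V^{(i)}\|_\infty\le LE\exp\Bigl(-\Bigl(1-\frac2L\Bigr)\frac{K\,i}{H\ln A}\Bigr).$$

Now $1/H\ge(1-1/H)\ln(1/\gamma)$, and

$$(1-2/L)(1-1/H)K\ge K-3\ge L-11\ln L .$$

This gives the rate $\gamma^\nu$. The bound for $\pi^{(i)}$ follows from $V^{(i)}\le V_{\pi^{(i)}}\le V^*$. The iteration count follows from $\gamma\le e^{-1/H}$. ∎

### B.5 Proof of Corollary 4.4

Compare the objective in (2) at its minimizer with its value at the greedy distribution. Since $D_h\ge0$ and the penalty is nonnegative,

$$\langle Q^{(i)}(s),\mu_{i+1}(s)\rangle\ge\max_aQ^{(i)}(s,a)-\epsilon_i\ge V^{(i)}(s)-\epsilon_i .$$

Equivalently, $(I-\gamma P_{\mu_{i+1}})(V_{\mu_{i+1}}-V^{(i)})\ge-\epsilon_i\mathbf 1$. Hence $V_{\mu_{i+1}}\ge V^{(i)}-H\epsilon_i\mathbf 1$, and Theorem 4.3 completes the proof. ∎

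### B.6 Proof of Proposition 5.1

**Construction.** Let $k=\lceil\log_AH\rceil$. The states $s_0^+$ and $s_0^-$ are absorbing, with rewards $1$ and $0$. All other rewards are zero. Above them we stack blocks $j=1,\dots,n+1$. Their states are arranged in layers, and each transition descends one layer.

Block $j$ has top layer $\{s_j^+,s_j^-\}$. From $s_j^\pm$, a path of $\ell-1$ action-independent steps leads to $o_j^\pm$. If $\ell=1$, then $o_j^\pm=s_j^\pm$. The next $k$ steps use three tracks:

- The *controlled* track starts at $o_j^+$. Action 1 stays on it, and every other action moves to the lost track.
- The *random* track starts at $o_j^-$. Every action stays on it with probability $1/A$, and otherwise moves to the lost track.
- The *lost* track starts one layer lower and cannot be left.

The controlled and random tracks end at $s_{j-1}^+$. The lost track ends at $s_{j-1}^-$.

Let $\Gamma_j=V^*(s_j^+)-V^*(s_j^-)$. Then $\Gamma_0=H$. Since $A^{-k}\le1-\gamma$, induction gives

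$$\Gamma_j=\gamma^{k+\ell-1}(1-A^{-k})\Gamma_{j-1}\ge H\gamma^{(k+\ell)j}.$$

**Each iteration affects at most one more block.** We claim that before iteration $i$, in every block $j>i$, all states of a layer have received the same vectors, and those vectors are constant across actions. This is vacuous for $i=0$.

Assume it for $i\le n$. Then $\pi^{(i)}$ is uniform in these blocks, and the penalty is constant on each of their layers. From either $o_{i+1}^+$ or $o_{i+1}^-$, the policy pays the same penalties during the next $k$ steps and reaches $s_i^+$ with probability $A^{-k}$. So $V^{(i)}$ is constant on the layer $\{o_{i+1}^\pm\}$, and therefore on each higher layer.

The vectors received at a state depend only on the values of $V^{(i)}$ at most $\ell$ layers below it. For a state in a block $j>i+1$, all those layers lie at or above $\{o_{i+1}^\pm\}$. This proves the claim for $i+1$.

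**The error.** Since $\pi^{(i)}$ is uniform on block $i+1$,

$$V_{\pi^{(i)}}(s_{i+1}^+)=V_{\pi^{(i)}}(s_{i+1}^-)\le V^*(s_{i+1}^-).$$

Its error at $s_{i+1}^+$ is therefore at least $\Gamma_{i+1}\ge H\gamma^{(k+\ell)(i+1)}$. ∎
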